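# On generalized Cramér–Rao inequalities for two unrelated norms, their optimal constants, and an affine inequality saturated by $q$-Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bercher's multidimensional Cramér–Rao inequality measures the estimation error with a norm on $\mathbb R^n$ and the score with the dual of the same norm. We extend it to two unrelated norms, with unit balls $K$ and $L$. The dimension $n$ is replaced by an optimal constant $\Lambda(K,L)$, and the bias is computed through a homogeneous map, which is the identity for $K=L$. We prove the sharp bound $\Lambda\ge n(|L|/|K|)^{1/n}$ for every $L$, provided that the error norm embeds in $L_1$ or is an $\ell_p$-norm with $p\le n$. For an arbitrary error norm we prove this bound up to the factor $n/(n+1)$, and we determine $\Lambda$ up to an absolute factor. The gain over the original inequality can be of order $n$. Finally, for a location parameter and an arbitrary pair of densities, we derive an affine Cramér–Rao inequality. For moments of order $1<\alpha\le2$ it is sharp and is saturated by generalized $q$-Gaussians.

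## 1. Introduction

The Cramér–Rao inequality says that the error of an estimator and the score of a model cannot both be small. Classically, both are measured in quadratic mean. Barankin [2] and Vajda [3] allowed any pair of Hölder conjugate exponents $\alpha,\beta$. Bercher [1] then allowed a parameter $\theta\in\mathbb R^n$, an arbitrary norm, and two densities: $f(x;\theta)$ for the bias and $g(x;\theta)$ for the moments.

Let $\|\cdot\|_K$ denote the norm with unit ball $K$, and $h_K$ its dual norm. The main theorem of [1] reads

$$\mathbb E_g\big[\|\hat\theta-\theta\|_K^\alpha\big]^{1/\alpha}\,I_{\beta,K}[f|g;\theta]^{1/\beta}\ \ge\ \big|n+\nabla_\theta\cdot\mathbb E_f[\hat\theta-\theta]\big|,\tag{1}$$

where

$$I_{\beta,K}[f|g;\theta]=\int h_K\Big(\frac{\nabla_\theta f}{g}\Big)^\beta g\,dx.\tag{2}$$

For a location parameter and a pair of escort distributions, $f\propto g^q$, it is saturated by generalized $q$-Gaussians.

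Several extensions are known. Fisher information matrices of order $\beta$ are studied in [4, 6]. For a location parameter, Cianchi, Lutwak, Yang and Zhang [8] replace the two dual norms by a convex function and its conjugate. Other escort distributions are treated in [12], and Bayesian bounds for $L_p$ losses of a scalar parameter in [11].

In (1), the norm on the score is dictated by the norm on the error. Yet the loss is imposed by the application, whereas the norm in which the score is small is a property of the model. Comparing the two norms may cost a power of the dimension.

The known way to separate them is to pass through an entropy. For escort pairs and a location parameter, one combines a moment-entropy inequality with a Stam inequality [5, 6], and affine versions of both are available [6, 7]. For $f=g$ and a prior on $\theta$, one uses Efroimovich's inequality [9, 10]. These arguments require $f$ to be tied to $g$. To our knowledge, the two norms have not been separated in the generality of (1), and this is the purpose of the present paper.

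Let $K$ and $L$ be the unit balls of any two norms. In section 3.1 we show that there are a constant $\Lambda=\Lambda(K,L)$ and an odd homogeneous map $V$, with $\|V(z)\|_L\le\|z\|_K$, such that

$$\mathbb E_g\big[\|\hat\theta-\theta\|_K^\alpha\big]^{1/\alpha}\,I_{\beta,L}[f|g;\theta]^{1/\beta}\ \ge\ \big|\Lambda+\nabla_\theta\cdot\mathbb E_f[V(\hat\theta-\theta)]\big|\tag{3}$$

for almost every $\theta$, under the usual regularity conditions. The constant is optimal for every pair of norms and every $1\le\alpha<\infty$. For $K=L$ we have $\Lambda=n$ and $V(z)=z$, which is (1).

The main work, in section 3.2, is to evaluate $\Lambda$. Writing $|\cdot|$ for volume, we prove the sharp bound

$$\Lambda(K,L)\ \ge\ n\,\big(|L|/|K|\big)^{1/n}\tag{4}$$

for every $L$, when the error norm embeds in $L_1$ or is an $\ell_p$-norm with $1\le p\le n$. This covers all Euclidean norms, and all norms in the plane. For the remaining error norms we obtain (4) with $n^2/(n+1)$ in place of $n$, and we do not know whether this loss is necessary. For all pairs of norms, $\Lambda$ is within a factor $2e$ of a Cheeger constant.

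The consequences are given in section 3.3. The bias term disappears for translation families, and it disappears on average for estimators of bounded risk on $\mathbb R^n$. For an $\ell_1$ error and an $\ell_1$ score, the constant $n$ that follows from (1) becomes at least $n(n+1)/e$. An example shows that this gain is impossible with the ordinary bias. Section 4 contains the affine inequality. We begin, in section 2, with the geometric tools.

## 2. Preliminary results

We call *ball* an origin-symmetric convex body of $\mathbb R^n$. The dual norm of $\|\cdot\|_L$ is $h_L(y)=\max_{u\in L}u\cdot y$, and its unit ball is the polar body $L^\circ$. The unit ball of $\ell_p$ is $\mathcal B_p$, and $\omega_n=|\mathcal B_2|$. For the Brunn–Minkowski, Prékopa–Leindler and Blaschke–Santaló inequalities we refer to [23].

A norm *embeds in $L_1$* if $\|z\|=\int_{S^{n-1}}|a\cdot z|\,d\mu(a)$ for some finite positive measure $\mu$. This holds for every norm on $\mathbb R^2$ and for every finite-dimensional subspace of $L_p$, $1\le p\le2$; see [13].

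For two balls $K$ and $L$, define

$$\Lambda(K,L)=\inf\Big\{\int\|z\|_K\,h_L(\nabla F)\,dz\ :\ F\in C_c^\infty(\mathbb R^n),\ F\ge0,\ \int F=1\Big\}.\tag{5}$$

We have $\Lambda(AK,AL)=\Lambda(K,L)$ for an invertible matrix $A$, and $\Lambda(sK,tL)=(t/s)\Lambda(K,L)$ for $s,t>0$. If $AK\subset L$, then $\|z\|_Kh_L(\nabla F)\ge-Az\cdot\nabla F$, and an integration by parts gives

$$\Lambda(K,L)\ge\operatorname{tr}A.\tag{6}$$

For a bounded Lipschitz domain $\Omega$ with outer normal $\nu$, put

$$P(\Omega)=\int_{\partial\Omega}\|z\|_K\,h_L(\nu)\,d\mathcal H^{n-1}.$$

The ratio $P(\Omega)/|\Omega|$ is invariant under dilations of $\Omega$. A *star body* will be a domain whose radial function is smooth, positive and even. Since $K$ is a sublevel set of its norm,

$$\frac1{|\Omega|}\int_\Omega\|z\|_K\,dz\ge\frac n{n+1}\qquad\text{if }|\Omega|=|K|,\tag{7}$$

with equality only if $\Omega=K$ up to a null set.

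**Lemma 1.** *(a) Every compactly supported $F\in W^{1,1}(\mathbb R^n)$ satisfies $\Lambda\,|\int F|\le\int\|z\|_Kh_L(\nabla F)\,dz$.*

*(b) We have $\Lambda\le P(\Omega)/|\Omega|$ for every bounded Lipschitz domain, and $\Lambda$ is the infimum of this ratio over star bodies.*

*Proof.* Part (a) follows from (5) by mollifying $|F|$. The inequality in (b) follows by mollifying $1_\Omega$.

Conversely, let $F$ be admissible in (5). Replacing $F$ by its even part does not increase the integral. At an arbitrarily small cost, we may also suppose that $F(0)>0$. Then

$$G(z)=\int_0^\infty F(tz)\,t^{n-1}dt$$

is smooth, positive, even and homogeneous of degree $-n$ on $\mathbb R^n\setminus\{0\}$. Let $\Omega$ be the star body with radial function $G^{1/n}$. Then $n|\Omega|=\int_{S^{n-1}}G=1$.

On $\partial\Omega=\{G=1\}$, Euler's identity gives $\nu/(z\cdot\nu)=-\nabla G(z)/n$. In the parametrization $z=G(u)^{1/n}u$, we also have $(z\cdot\nu)\,d\mathcal H^{n-1}=G(u)\,du$. By homogeneity and the triangle inequality,

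$$nP(\Omega)=\int_{S^{n-1}}\|u\|_Kh_L(\nabla G(u))\,du\le\int_{S^{n-1}}\int_0^\infty\|u\|_Kh_L(\nabla F(tu))\,t^n\,dt\,du.$$

The right side is the integral in (5). ∎

The next lemma is a continuous max-flow min-cut duality, in the spirit of Strang [14].

**Lemma 2.** *There is a Borel map $V:\mathbb R^n\to\mathbb R^n$ with $V(tz)=tV(z)$ for all real $t$, with $\|V(z)\|_L\le\|z\|_K$, and such that*

$$-\int V\cdot\nabla F\,dz=\Lambda\int F\,dz\tag{8}$$

*for all compactly supported $F\in W^{1,1}$. If $K=L$, then $\Lambda=n$ and one can take $V(z)=z$.*

*Proof.* Consider the space of vector fields $Y$ normed by $\int\|z\|_Kh_L(Y)\,dz$. Its dual is the space of fields $V$ normed by $\operatorname{ess\,sup}\|V(z)\|_L/\|z\|_K$. By Lemma 1(a), the functional $\nabla F\mapsto-\Lambda\int F$ has norm at most one. By the Hahn–Banach theorem, the set $\mathcal C$ of fields of dual norm at most one that satisfy (8) is not empty.

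This set is convex and weak-* compact. It is preserved by the commuting, weak-* continuous linear maps $V\mapsto t^{-1}V(t\,\cdot)$, $t\ne0$. The Markov–Kakutani theorem gives a common fixed point $V$, which we may take Borel and satisfying the norm bound everywhere. By Fubini's theorem, it coincides almost everywhere with

$$z\mapsto\frac{\|z\|_2}2\int_{1\le|t|\le2}t^{-1}V\big(tz/\|z\|_2\big)\,dt,$$

which has all the required properties.

If $K=L$, then $\Lambda\ge n$ by (6), and $\Lambda\le P(K)/|K|=n$. ∎

We now adapt the transport proof of the isoperimetric inequality [15, 16] to a convex weight. Related comparisons between boundary and volume integrals of convex functions are known as Hermite–Hadamard inequalities; see [17]. What matters for us is the last term of (9), in which the joint law can be chosen freely.

**Lemma 3.** *Let $\Omega$ be a star body with $|\Omega|=|L|$, and let $w\ge0$ be convex on $\mathbb R^n$. Let $Z$ be uniform on $\Omega$ and $U$ uniform on $L$, with any joint law. Then*

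$$\frac1{|\Omega|}\int_{\partial\Omega}w\,h_L(\nu)\,d\mathcal H^{n-1}\ \ge\ n\,\mathbb E[w(Z)]+\mathbb E[U\cdot\nabla w(Z)].\tag{9}$$

*Proof.* Mollify $w$ and add $\varepsilon\|z\|_2^2$. These approximations converge locally uniformly, and their gradients converge boundedly almost everywhere on $\Omega$. We may therefore suppose that $w$ is smooth and strongly convex. Then $\nabla w$ is a diffeomorphism, and $\Xi=\nabla w(Z)$ has a density.

By Brenier's theorem [18], there is a convex function $\phi$ such that $\nabla\phi(\Xi)$ is uniform on $L$, and this coupling maximizes the correlation:

$$\mathbb E[\Xi\cdot\nabla\phi(\Xi)]\ge\mathbb E[\Xi\cdot U].$$

Replacing $\phi(\xi)$ by $\sup_{u\in L}(u\cdot\xi-\phi^*(u))$, we may suppose that $\phi$ is finite and that all its gradients lie in $L$. By McCann [19], the Jacobian equation holds almost everywhere for the Alexandrov Hessian of $\phi$. Here it reads

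$$\det D^2\phi(\nabla w(z))\,\det D^2w(z)=|L|/|\Omega|=1\qquad\text{for a.e. }z\in\Omega.$$

Let $\phi_\delta$ be a mollification of $\phi$, and let $T_\delta=\nabla\phi_\delta\circ\nabla w$. This field is smooth and takes its values in $L$. Hence

$$\int_{\partial\Omega}w\,h_L(\nu)\ge\int_{\partial\Omega}w\,T_\delta\cdot\nu=\int_\Omega w\operatorname{div}T_\delta+\int_\Omega T_\delta\cdot\nabla w.$$

The divergence is the trace of a product of two positive semidefinite matrices, so

$$\operatorname{div}T_\delta\ge n\big(\det D^2\phi_\delta(\nabla w)\,\det D^2w\big)^{1/n}.$$

As $\delta\to0$, the first and second derivatives of $\phi_\delta$ converge almost everywhere to those of $\phi$. Fatou's lemma for the first integral and dominated convergence for the second give (9). ∎

Finally, we need a weighted Blaschke–Santaló inequality. It is a geometric form of a result of Colesanti, Kolesnikov, Livshyts and Rotem [21], and we include the symmetrization proof for completeness. Put $J(y)=(\operatorname{sgn}(y_i)|y_i|^{p-1})_{i\le n}$.

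**Lemma 4.** *Let $2\le p<\infty$, let $N$ be a ball, and let $D=J^{-1}(N^\circ)$. Then $|N|\,|D|^{p-1}\le|\mathcal B_p|^p$.*

*Proof.* Up to a constant, $|D|$ is the integral over $N^\circ$ of $\prod_i|a_i|^{\frac1{p-1}-1}$. This density is nonincreasing in each $|a_i|$. Therefore a Steiner symmetrization of $N^\circ$ in a coordinate direction does not decrease $|D|$.

By Meyer and Pajor [22], a Steiner symmetrization of a ball does not decrease the volume of its polar, which here is $|N|$. After $n$ such steps, we may suppose that $N$ and $D$ are symmetric in all coordinate hyperplanes.

Take $x\in N$ and $y\in D$ in the positive orthant. The point with coordinates $z_i=x_i^{1/p}y_i^{1-1/p}$ satisfies $\sum z_i^p=x\cdot J(y)\le1$. The Prékopa–Leindler inequality, in logarithmic coordinates, then gives $|\mathcal B_p|\ge|N|^{1/p}|D|^{1-1/p}$. ∎

## 3. The Cramér–Rao inequality for two norms

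We first state the general inequality. We then evaluate its constant, and examine some special cases.

### 3.1. The main inequality for the estimation of a parameter

Let $\Theta\subset\mathbb R^n$ be open. Let $f(x;\theta)$ and $g(x;\theta)$ be jointly measurable probability densities with respect to a $\sigma$-finite measure $dx$, and let $\hat\theta(x)$ be an estimator. We assume the following regularity conditions:

- for almost every $x$, $f(x;\cdot)\in W^{1,1}_{\rm loc}(\Theta)$;
- $\nabla_\theta f=0$ almost everywhere on $\{g=0\}$;
- the function $\theta\mapsto\int\|\hat\theta-\theta\|_2\,(f+\|\nabla_\theta f\|_2)\,dx$ is locally integrable.

They justify the differentiation under the integral sign that is also needed for (1). For $\beta=\infty$, the factor $I_{\beta,L}^{1/\beta}$ is an essential supremum. With $V$ as in Lemma 2, define the generalized bias

$$B_V(\theta)=\mathbb E_f\big[V(\hat\theta-\theta)\big].$$

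**Theorem 1.** *Let $K$ and $L$ be any two balls, let $1\le\alpha<\infty$, and let $\alpha^{-1}+\beta^{-1}=1$. Under the conditions above, the weak divergence of $B_V$ is locally integrable, and for almost every $\theta$*

$$\mathbb E_g\big[\|\hat\theta-\theta\|_K^\alpha\big]^{1/\alpha}\,I_{\beta,L}[f|g;\theta]^{1/\beta}\ \ge\ \big|\Lambda(K,L)+\nabla_\theta\cdot B_V(\theta)\big|.\tag{10}$$

*For $K=L$ and $V(z)=z$, this is (1). For every $K$, $L$ and $\alpha$ the constant is optimal: there are translation families with $B_V\equiv0$ for which the left side is arbitrarily close to $\Lambda(K,L)$.*

*Proof.* Let $\chi$ be Lipschitz with compact support in $\Theta$. For fixed $x$, apply (8) to the function $z\mapsto(\chi f)(x;\hat\theta(x)-z)$. This gives

$$\Lambda\int\chi f\,d\theta=\int V(\hat\theta-\theta)\cdot(f\nabla\chi+\chi\nabla_\theta f)\,d\theta.$$

Integrate in $x$, and put $Q(\theta)=\int V(\hat\theta-\theta)\cdot\nabla_\theta f\,dx$. By Fubini's theorem,

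$$\int\chi\,Q\,d\theta=\Lambda\int\chi\,d\theta-\int B_V\cdot\nabla\chi\,d\theta.\tag{11}$$

Thus $Q=\Lambda+\nabla_\theta\cdot B_V$. Since $\|V(z)\|_L\le\|z\|_K$, we also have

$$|Q|\le\int\|\hat\theta-\theta\|_K\,h_L\Big(\frac{\nabla_\theta f}g\Big)\,g\,dx,$$

and Hölder's inequality gives (10).

For the optimality, let $\Omega$ be a star body. Let $f$ be a smooth, compactly supported density on $\mathbb R^n$ that is a nonincreasing function of the gauge of $\Omega$ and is constant near the origin. Its level sets are dilates of $\Omega$, so the coarea formula gives

$$\int\|x\|_Kh_L(\nabla f)\,dx=P(\Omega)/|\Omega|.$$

Take $g\propto\|x\|_K^{1-\alpha}h_L(\nabla f)$, which gives equality in Hölder's inequality. For the families $f(x-\theta)$, $g(x-\theta)$ and the estimator $\hat\theta(x)=x$, the left side of (10) equals $P(\Omega)/|\Omega|$. Moreover $B_V=0$, because $V$ is odd and $f$ is even. We conclude by Lemma 1(b). ∎

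Multiplying $V$ by $\lambda/\Lambda$ shows that (10) remains true with any constant $0\le\lambda\le\Lambda$. Each lower bound below therefore gives a Cramér–Rao inequality with an explicit constant.

### 3.2. The value of the constant

Put

$$v=\big(|L|/|K|\big)^{1/n},\qquad R=\max_{u\in L}\|u\|_K.$$

Let $C=C(K,L)$ be the Cheeger constant of $K$ for the norm $h_L$. It is the infimum of $\int h_L(\nabla F)/\int F$ over nonzero Lipschitz functions $F\ge0$ that vanish outside $K$.

**Theorem 2.** *Let $L$ be any ball.*

*(a) Suppose that $\|\cdot\|_K$ embeds in $L_1$, or that $\|z\|_K=\|Az\|_p$ with $A$ invertible and $1\le p\le n$. Then*

$$\Lambda(K,L)\ge n\,v.$$

*Equality holds when $L$ is a dilate of $K$. For a norm that embeds in $L_1$, it holds only then.*

*(b) For every $K$, we have $\Lambda(K,L)\ge\dfrac{n^2}{n+1}\,v$.*

*(c) For every $K$, we have $\max\Big\{\dfrac C{2e},\ C-2\sqrt{RC}-R\Big\}\le\Lambda(K,L)\le C$.*

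*Proof.* For (a) and (b), scaling and Lemma 1 reduce the problem to bounding $P(\Omega)/|\Omega|$ from below, for a star body with $|\Omega|=|K|=|L|$. Let $Z$ be uniform on $\Omega$ and $U$ uniform on $L$.

*Proof of (b).* Apply Lemma 3 to $w=\|\cdot\|_K$, with $Z$ and $U$ independent. The last term of (9) vanishes, and (7) gives the result.

*Proof of (a) when the norm embeds in $L_1$.* Write $\|z\|_K=\int|a\cdot z|\,d\mu(a)$. The point is to use a different coupling for each $a$.

Since $\Omega$ and $L$ are symmetric, $a\cdot Z$ and $a\cdot U$ are each positive with probability one half. We can thus couple $Z$ and $U$ so that these two numbers have the same sign almost surely. For $w(z)=|a\cdot z|$, Lemma 3 then gives

$$\frac1{|\Omega|}\int_{\partial\Omega}|a\cdot z|\,h_L(\nu)\,d\mathcal H^{n-1}\ge n\,\mathbb E|a\cdot Z|+\mathbb E|a\cdot U|.$$

The coupling no longer appears, so we may integrate with respect to $\mu$. Using (7) for $\Omega$, we get

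$$\frac{P(\Omega)}{|\Omega|}\ge n\,\mathbb E\|Z\|_K+\mathbb E\|U\|_K\ge\frac{n^2}{n+1}+\mathbb E\|U\|_K.$$

The last term does not depend on $\Omega$. By (7) applied to $L$, it is at least $n/(n+1)$, and it is strictly larger unless $L=K$. This proves the bound and its equality case.

*Proof of (a) for the $\ell_p$-norms.* By linear invariance and the previous case, we may take $K=\mathcal B_p$ with $2<p\le n$.

Let $\kappa$ be the law of $Y/\|Y\|_K$, where $Y$ is uniform on $K$. For $y\in\partial K$, define $\rho(y)>0$ by $\rho(y)y\in\partial\Omega$. In polar coordinates, $Z/\|Z\|_K$ has law $\rho^n d\kappa$, and

$$\int\rho^n d\kappa=1,\qquad\mathbb E\|Z\|_K=\frac n{n+1}\int\rho^{n+1}d\kappa.$$

The gradient of the norm at $Z$ is $\Xi=J(Z/\|Z\|_K)$, which lies on $\partial K^\circ$. Any joint law of $(\Xi,U)$ extends to a joint law of $(Z,U)$. We may therefore maximize the last term of (9) over the former. By Kantorovich duality [20],

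$$\frac{P(\Omega)}{|\Omega|}\ge\frac{n^2}{n+1}\int\rho^{n+1}d\kappa+\inf_\phi\big\{\mathbb E\,\phi(\Xi)+\mathbb E\,\Phi(U)\big\},\tag{12}$$

where $\phi$ ranges over the continuous functions on $\partial K^\circ$, and

$$\Phi(u)=\max_{a\in\partial K^\circ}\big(a\cdot u-\phi(a)\big).$$

The expression in braces is convex in $\phi$, and both laws are symmetric. We may thus restrict the infimum to even $\phi$.

This expression is also unchanged when a constant is added to $\phi$. The function $\Phi$ is convex and coercive, and $\nabla\Phi\in\partial K^\circ$ almost everywhere, so its level sets are null. We can therefore choose the constant so that the ball $N=\{\Phi\le0\}$ has volume $|K|$.

For $t>0$ we have $\{\Phi\le-t\}+tK\subset N$. The Brunn–Minkowski inequality gives $|\{\Phi\le-t\}|\le(1-t)_+^n|K|$, and hence

$$\mathbb E\,\Phi(U)\ge-\frac1{|L|}\int_0^\infty|\{\Phi\le-t\}|\,dt\ge-\frac1{n+1}.\tag{13}$$

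Next, $\phi\ge h_N$ on $\partial K^\circ$ by the definition of $N$. With $s(y)=h_N(J(y))$, it follows that

$$\mathbb E\,\phi(\Xi)\ge\int s\,\rho^n d\kappa.\tag{14}$$

In the notation of Lemma 4, polar coordinates give $\int s^{-n/(p-1)}d\kappa=|D|/|K|$, which is at most one by that lemma. Since $p\le n$, we have $n/(p-1)\ge(n+1)/n$. By Jensen's inequality,

$$\int s^{-(n+1)/n}d\kappa\le1.$$

Finally, the arithmetic-geometric mean inequality with weights $\frac{n^2}{n+1}$, $1$ and $\frac n{n+1}$, whose sum is $n+1$, gives

$$\frac{n^2}{n+1}\rho^{n+1}+s\,\rho^n+\frac n{n+1}s^{-(n+1)/n}\ge(n+1)\rho^n.$$

Integrate this against $\kappa$, and combine it with (12), (13) and (14). We obtain

$$\frac{P(\Omega)}{|\Omega|}\ge(n+1)-\frac n{n+1}-\frac1{n+1}=n.$$

Equality for $L=K$ is contained in Lemma 2.

*Proof of (c).* The upper bound follows from Lemma 1(a), because $\|z\|_K\le1$ on $K$.

For the lower bound, choose $u\in L$ and $a\in K^\circ$ with $a\cdot u=R$. The map $z\mapsto(a\cdot z)u$ sends $K$ into $L$, so $\Lambda\ge R$ by (6).

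Let $F$ be admissible in (5), and let $\chi\ge0$ be Lipschitz with compact support in $(0,1]$. The function $F\chi(\|z\|_K/t)$ vanishes outside $tK$, and $h_L(\nabla\|z\|_K)\le R$. Therefore

$$\frac Ct\int F\,\chi\Big(\frac{\|z\|_K}t\Big)\le\int h_L(\nabla F)\,\chi\Big(\frac{\|z\|_K}t\Big)+\frac Rt\int F\,\Big|\chi'\Big(\frac{\|z\|_K}t\Big)\Big|.$$

Integrating over $t>0$ and minimizing over $F$, we get

$$C\int\chi(r)\frac{dr}r\le\Lambda\int\chi(r)\frac{dr}{r^2}+R\int|\chi'(r)|\frac{dr}r.$$

Let $\chi$ tend to the indicator of $[1/b,1]$, with $b>1$, through trapezoidal functions. This yields

$$C\ln b\le(b-1)\Lambda+(b+1)R.$$

The choice $b=e$, together with $R\le\Lambda$, gives $C\le2e\Lambda$. The choice $b=1+2\sqrt{R/C}$, together with $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, gives the other bound. ∎

The constant $n$ in (a) does depend on symmetry. Let $\Delta=\{z_i\ge0,\ \sum z_i\le1\}$, with centroid $c$, and consider the asymmetric bodies $L=\Delta-c$ and $K=\{z_i\ge-\varepsilon,\ \sum z_i\le1\}$. The gauge of $K$ equals $\sum z_i$ on $\Delta$, and $h_L(\nu)=(z-c)\cdot\nu$ on $\partial\Delta$. The divergence theorem gives $P(\Delta)/|\Delta|=n^2/(n+1)$, while $v\to1$ as $\varepsilon\to0$.

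### 3.3. Main consequences of the general result

#### 3.3.1. Case of a translation family

For $f(x;\theta)=f(x-\theta)$ and $\hat\theta(x)=x$, the generalized bias is constant. We obtain a functional inequality, which for $K=L$ is Corollary 2 of [1].

**Corollary 1.** *Let $f\in W^{1,1}_{\rm loc}(\mathbb R^n)$ and $g$ be probability densities, with $\nabla f=0$ almost everywhere on $\{g=0\}$. For $1\le\alpha<\infty$,*

$$\Big(\int\|x\|_K^\alpha\,g\,dx\Big)^{1/\alpha}\Big(\int h_L\Big(\frac{\nabla f}g\Big)^\beta g\,dx\Big)^{1/\beta}\ge\Lambda(K,L),\tag{15}$$

*and the constant is optimal.*

*Proof.* Let $\chi$ be a smooth cutoff, with $0\le\chi\le1$ and $\chi=1$ near the origin. Apply Lemma 1(a) to $f(x)\chi(x/t)$. The term containing $\nabla\chi$ tends to zero as $t\to\infty$, by dominated convergence. Hence $\Lambda\le\int\|x\|_Kh_L(\nabla f)\,dx$, and Hölder's inequality gives (15). Optimality was shown in Theorem 1. ∎

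#### 3.3.2. Case of an arbitrary estimator

In a general model, the bias term can be removed by averaging over the parameter. The map $V$ then disappears from the statement.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\theta_0+tL\subset\Theta$ and that $\mathbb E_f\|\hat\theta-\theta\|_K\le b$ on this set. Then the mean of the left side of (10) over $\theta_0+tL$ is at least $\Lambda-nb/t$.*

*In particular, if $\Theta=\mathbb R^n$ and $\mathbb E_f\|\hat\theta-\theta\|_K$ is bounded, then the essential supremum of the left side of (10) is at least $\Lambda$, whatever the bias.*

*Proof.* We have $\|B_V\|_L\le b$, so (11) gives

$$\int\chi\,Q\ge\Lambda\int\chi-b\int h_L(\nabla\chi).$$

Take for $\chi$ nonincreasing functions of $\|\theta-\theta_0\|_L$ that increase to the indicator of the interior of $\theta_0+tL$. Then $\int\chi\to t^n|L|$ and $\int h_L(\nabla\chi)\to nt^{n-1}|L|$. It remains to recall that $Q$ is at most the left side of (10). ∎

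#### 3.3.3. Case of two $\ell_p$-norms

Let $K=\mathcal B_p$ and $L=\mathcal B_r$, with $1\le p\le r\le\infty$. Comparing the norms in (1) gives only the constant $n$.

The inclusions $n^{-1/p}\mathcal B_\infty\subset\mathcal B_p\subset n^{1-1/p}\mathcal B_1$ show that $v\ge n^{1/p-1/r}/e$. On the other hand, $L\subset RK$ gives $\Lambda\le nR$. By Theorem 2(b),

$$\frac1{2e}\,n^{1+1/p-1/r}\le\Lambda(\mathcal B_p,\mathcal B_r)\le n^{1+1/p-1/r}.$$

For $p=1$ and $r=\infty$, Theorem 2(a) and the test domain $\Omega=\mathcal B_\infty$ give

$$\frac{n(n+1)}e\le n\,(n!)^{1/n}\le\Lambda(\mathcal B_1,\mathcal B_\infty)\le\frac{n(n+1)}2.$$

This gain can occur for a fixed model and a fixed loss. Suppose that $f$ is a function of $\|x\|_\infty$, and let $g$ be arbitrary. Almost everywhere, $\nabla f$ has at most one nonzero coordinate, so $I_{\beta,\mathcal B_1}=I_{\beta,\mathcal B_\infty}$. The lower bound (15) on the $\ell_1$ error is then at least $(n+1)/e$ times the bound given by (1).

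The ordinary bias cannot be kept in (10). To see this, let $x$ take the values $\pm e_i$, with

$$f(\pm e_i;\theta)=g(\pm e_i;\theta)=\frac1{2n}\pm\frac{\theta_i}2,\qquad|\theta_i|<\frac1n.$$

The estimator $\hat\theta(x)=x$ is unbiased. As $\theta\to0$, the error tends to $\pm e_i$ and the score to $\pm ne_i$. The left side of (10) thus tends to $n$, for all $p$, $r$ and $\alpha$. No pointwise inequality for unbiased estimators can have a larger constant for these norms.

## 4. An affine Cramér–Rao inequality saturated by generalized Gaussians

Since the two norms are now free, they can be adapted separately to the error and to the score.

Let $Y$ be a random vector with a finite moment of order $p\ge1$, not supported in a hyperplane through the origin. Following [6, 7], define

$$\mathcal A_p[Y]=\frac1{c_p}\Big(\int_{S^{n-1}}\mathbb E\big[|u\cdot Y|^p\big]^{-n/p}d\sigma(u)\Big)^{-1/n},\qquad c_p^p=\int_{S^{n-1}}|u_1|^p\,d\sigma(u),$$

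where $\sigma$ is the uniform probability measure. For invertible $A$ we have $\mathcal A_p[AY]=|\det A|^{1/n}\mathcal A_p[Y]$. By Jensen's inequality,

$$\mathcal A_p[Y]\le\mathbb E\big[\|Y\|_2^p\big]^{1/p},$$

with equality when the law of $Y$ is rotation invariant.

The next theorem therefore strengthens the Euclidean case of Corollary 2 of [1], with the same constant in (16) and (17). For escort pairs, such inequalities follow from [6, 7] within the range of the affine Stam inequality. Here $f$ and $g$ are unrelated.

**Theorem 3.** *Let $1<\alpha<\infty$, and let $f,g$ be as in Corollary 1. Let $X$ have density $g$, and put $S=\nabla f(X)/g(X)$. Suppose that $X$ and $S$ have finite moments of orders $\alpha$ and $\beta$ respectively. Then*

$$\mathbb E\big[\|X\|_2^\alpha\big]^{1/\alpha}\,\mathcal A_\beta[S]\ge n.\tag{16}$$

*If $\alpha\le2$ or $n\le2$, we even have*

$$\mathcal A_\alpha[X]\,\mathcal A_\beta[S]\ge n.\tag{17}$$

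*In the other cases, (17) holds with $n^2/(n+1)$ in place of $n$.*

*Equality holds in (16) and (17) for the generalized $q$-Gaussians*

$$g(x)\propto\big(1-(q-1)\gamma\|x\|_2^\alpha\big)_+^{1/(q-1)},\qquad f\propto g^q,$$

*where $\gamma>0$, $q>n/(n+\alpha)$, and $q=1$ is understood as a limit. In (17), it also holds for their linear images.*

*Proof.* We use centroid bodies as in [25]. Let $Y$ be as above, normalized so that $\mathcal A_p[Y]=1$. The ball

$$M=\big\{u:\ \mathbb E[|u\cdot Y|^p]\le c_p^p\big\}$$

then has volume $\omega_n$. Its $L_p$ centroid body $\Gamma$ is defined by

$$h_\Gamma(z)^p=\frac{n+p}{n\,c_p^p\,|M|}\int_M|u\cdot z|^p\,du.$$

The $L_p$ Busemann–Petty centroid inequality [24] states that $|\Gamma|\ge|M|$. By Fubini's theorem,

$$\mathbb E\,h_\Gamma(Y)^p=\frac{n+p}{n|M|}\int_M\|u\|_M^p\,du=1.$$

Thus, without the normalization, there is a ball $\Gamma_Y$ such that

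$$|\Gamma_Y|\ge\omega_n,\qquad\mathbb E\big[h_{\Gamma_Y}(Y)^p\big]^{1/p}=\mathcal A_p[Y],$$

and $h_{\Gamma_Y}$ is the norm of a subspace of $L_p$.

This construction applies to $X$ with $p=\alpha$. It also applies to $S$ with $p=\beta$, because a probability density cannot be constant along a direction.

Take $L=\Gamma_S$ in (15). With $K=\mathcal B_2$ we have $v\ge1$, and Theorem 2(a) gives (16).

With $K=\Gamma_X^\circ$, the Blaschke–Santaló inequality gives $|K|\le\omega_n^2/|\Gamma_X|\le\omega_n$, so again $v\ge1$. If $\alpha\le2$ or $n\le2$, the norm $\|\cdot\|_K=h_{\Gamma_X}$ embeds in $L_1$, and Theorem 2(a) gives (17). Otherwise we use Theorem 2(b).

For the $q$-Gaussians, $S$ is a negative multiple of $\|X\|_2^{\alpha-2}X$. Both vectors are rotation invariant, so their affine moments are their Euclidean moments. Hölder's inequality is then an equality, and the product equals $-\int x\cdot\nabla f\,dx=n$. Finally, the left side of (17) is invariant under linear changes of variables. ∎

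## 5. Conclusions

We have extended the generalized Cramér–Rao inequality of [1] to two unrelated norms, with the optimal constant. When the error norm embeds in $L_1$, or is an $\ell_p$-norm with $p\le n$, the dimension $n$ can be replaced by $n(|L|/|K|)^{1/n}$, whatever the norm on the score. For translation families, this leads to an affine inequality that is sharp for $1<\alpha\le2$.

We have not proved the constant $n$ in (4) for all error norms. For the max-norm in dimension $n\ge3$, for instance, we obtain only $n^2/(n+1)$. The same gap remains in (17) when $\alpha>2$ and $n\ge3$.

The general case has a geometric content. Let $\Omega$ be a smooth ball of positive curvature, let $L$ be smooth and close to it, and define $K$ by $\|z\|_K=(h_\Omega(\nu)/h_L(\nu))^{1/(n+1)}$ on $\partial\Omega$. The inequality $P(\Omega)\ge nv|\Omega|$ is then the even $L_p$-Minkowski inequality with $p=n/(n+1)$. That inequality follows from the recently announced logarithmic Brunn–Minkowski theorem [26]. However, that theorem concerns convex bodies, whereas the domains in Lemma 1 need not be convex. It would be interesting to know whether (4) holds for every pair of norms.

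## References

[1] J.-F. Bercher, On multidimensional generalized Cramér–Rao inequalities, uncertainty relations and characterizations of generalized $q$-Gaussian distributions, *J. Phys. A* 46 (2013) 095303.

[2] E. W. Barankin, Locally best unbiased estimates, *Ann. Math. Statist.* 20 (1949) 477–501.

[3] I. Vajda, $\chi^\alpha$-divergence and generalized Fisher information, *Trans. Sixth Prague Conference on Information Theory* (1973) 873–886.

[4] J.-F. Bercher, Some results on a $\chi$-divergence, an extended Fisher information and generalized Cramér–Rao inequalities, arXiv:1305.6213.

[5] E. Lutwak, D. Yang and G. Zhang, Cramér–Rao and moment-entropy inequalities for Rényi entropy and generalized Fisher information, *IEEE Trans. Inform. Theory* 51 (2005) 473–478.

[6] E. Lutwak, S. Lv, D. Yang and G. Zhang, Extensions of Fisher information and Stam's inequality, *IEEE Trans. Inform. Theory* 58 (2012) 1319–1327.

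[7] E. Lutwak, S. Lv, D. Yang and G. Zhang, Affine moments of a random vector, *IEEE Trans. Inform. Theory* 59 (2013) 5592–5599.

[8] A. Cianchi, E. Lutwak, D. Yang and G. Zhang, A unified approach to Cramér–Rao inequalities, *IEEE Trans. Inform. Theory* 60 (2014) 643–650.

[9] S. Y. Efroimovich, Information contained in a sequence of observations, *Probl. Inf. Transm.* 15 (1980).

[10] W.-N. Chen and A. Özgür, $L_q$ lower bounds on distributed estimation via Fisher information, arXiv:2402.01895.

[11] E. H. Young, The augmented van Trees inequality, arXiv:2603.04686.

[12] S. Dhadumia and M. Ashok Kumar, Cramér–Rao type bounds for generalized exponential families, arXiv:2610.27679.

[13] E. D. Bolker, A class of convex bodies, *Trans. Amer. Math. Soc.* 145 (1969) 323–345.

[14] G. Strang, Maximal flow through a domain, *Math. Program.* 26 (1983) 123–143.

[15] M. Gromov, Appendix to V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, 1986.

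[16] D. Cordero-Erausquin, B. Nazaret and C. Villani, A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities, *Adv. Math.* 182 (2004) 307–332.

[17] T. Beck, B. Brandolini, K. Burdzy, A. Henrot, J. J. Langford, S. Larson, R. Smits and S. Steinerberger, Improved bounds for Hermite–Hadamard inequalities in higher dimensions, arXiv:1907.06122.

[18] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.* 44 (1991) 375–417.

[19] R. J. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997) 153–179.

[20] C. Villani, *Topics in Optimal Transportation*, Amer. Math. Soc., 2003.

[21] A. Colesanti, A. Kolesnikov, G. Livshyts and L. Rotem, On weighted Blaschke–Santaló and strong Brascamp–Lieb inequalities, preprint, 2024.

[22] M. Meyer and A. Pajor, On the Blaschke–Santaló inequality, *Arch. Math.* 55 (1990) 82–93.

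[23] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[24] E. Lutwak, D. Yang and G. Zhang, $L_p$ affine isoperimetric inequalities, *J. Differential Geom.* 56 (2000) 111–132.

[25] J. Haddad, C. H. Jiménez and M. Montenegro, Sharp affine Sobolev type inequalities via the $L_p$ Busemann–Petty centroid inequality, *J. Funct. Anal.* 271 (2016) 454–473.

[26] OpenAI, The logarithmic Brunn–Minkowski conjecture, preprint, September 2026.
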